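# Shielding Neighbourhoods for Random Points on High-Dimensional Spheres: The Exact Exponent

Claude

*Autonomous unpublished manuscript*

**Abstract.** Schmitzer's shielding method certifies optimality of a transport plan on a subset of the product space. In fixed dimension and under regularity assumptions this subset has linear size. We determine how small it can be for random data in growing dimension. Take $n$ sources and $n$ targets of equal mass, independent and uniform on the unit sphere in $\mathbb R^d$, with squared Euclidean cost and $d/\log n\to\lambda\in(0,\infty]$. With high probability the smallest shielding neighbourhood of the optimal coupling has $n^{\gamma+o(1)}$ elements, for an explicit $\gamma=\gamma(\lambda)\in(1,2)$. For $\lambda=\infty$ the exponent is $2\sqrt2-1$. The lower bound applies to every way of constructing shielding neighbourhoods. In the same model, short-cuts of unrestricted length certify optimality with only $n^{1+o(1)}$ pairs. Short-cuts of bounded length need polynomially more, and at least $n^{7/4}$ when $\lambda=\infty$.

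## 1 Introduction

### 1.1 Background and Motivation

Optimal transport between two clouds of $n$ points is a linear program with $n^2$ variables, fewer than $2n$ of which are needed in an optimal solution. Many solvers therefore work on a small set of candidate pairs (e.g. [7, 11]).

Schmitzer [12] gave this strategy a rigorous optimality criterion with two layers. First, a dual constraint is redundant if it has a *short-cut*, an alternating chain of candidate pairs and support pairs that implies it. Second, the existence of all short-cuts follows from the *shielding condition*, a test that involves one support pair at a time. For the squared Euclidean distance in fixed dimension, regularity assumptions on the clouds and the coupling lead to shielding neighbourhoods of size $O(n)$ [12, Sect. 5.2]. The resulting solver has been benchmarked on images in [13].

Less is known about the role of the dimension. The experiments in [12] use more variables per point in three dimensions than in two. Xia, Ding, Liang and Zhang [14] describe growing dimension as a common bottleneck of sparse methods, shielding among them. These observations concern particular constructions. They leave open whether a better choice of shielding neighbourhood would remain sparse.

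The closest earlier result that we know concerns two identical clouds. The optimal coupling is then the identity, and the pairs of distinct points that cannot be shielded are the edges of the Gabriel graph. For uniform random points in fixed dimension $d$, this graph has about $2^{d-1}n$ edges in expectation (Devroye [5]). For two independent clouds the available shields are themselves the solution of a global optimization problem. We are not aware of a super-linear lower bound in that case.

### 1.2 Outline and Contribution

All results concern the model of Section 2: two independent uniform samples of size $n$ on the unit sphere in $\mathbb R^d$, equal masses, squared Euclidean cost, and $d/\log n\to\lambda\in(0,\infty]$. They hold with probability tending to one.

In Section 3 we define an exponent $\gamma(\lambda)\in(1,2)$ through a $4\times4$ determinant. It satisfies $\gamma(\infty)=2\sqrt2-1\approx1.83$ and tends to $1$ as $\lambda\to0$.

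In Section 4 we prove a lower bound on the optimal dual variables that holds *at every point* and for every dual optimizer (Theorem 4.5). It controls the dependence of the optimal coupling on the data.

Section 5 contains the main results.

- *The smallest shielding neighbourhood of the optimal coupling has $n^{\gamma+o(1)}$ elements* (Theorem 5.3). So the algorithm of [12] must solve a sub-problem at least this large, however its neighbourhoods are built.
- *Short-cuts of bounded length cannot restore almost linear size.* For $\lambda=\infty$, length at most $k$ requires $n^{2-(\sqrt{k(k+1)}-k)^2-o(1)}$ pairs. This exceeds $n^{7/4}$ for every fixed $k$ (Theorem 5.5).
- *Short-cuts of unrestricted length need only $n^{1+o(1)}$ pairs* (Theorem 5.6).

In this model, then, the first layer of the framework of [12] remains almost linear and the second does not. Section 6 discusses the scope of the results. Two analytic lemmas are proved in Appendix A.

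Several ingredients have precedents. First-moment counts of alternating cycles, in the same ranges of $d$, are used for planted matchings in [8]. Bounds on dual variables through expansion are known for independent uniform costs [6]. The counting argument in Lemma 4.1 is of the kind used in scenario optimization [4], and Lemma 4.2(b) is a small-set expansion estimate in the spirit of [1].

## 2 Background on Optimal Transport

**Notation.** Let $\mathbb S$ be the unit sphere in $\mathbb R^d$, let $\sigma$ be its uniform probability measure, and write $[n]=\{1,\dots,n\}$. An event holds *with high probability* (w.h.p.) if its probability tends to $1$ as $n\to\infty$. Estimates are meant for large $n$, and constants may depend on $\lambda$.

**The Model.** Throughout, $d=d(n)$ satisfies $d/\log n\to\lambda\in(0,\infty]$. The points of $X=\{x_1,\dots,x_n\}$ and $Y=\{y_1,\dots,y_n\}$ are independent with law $\sigma$. Each has mass $1/n$, and $c(x,y)=|x-y|^2$. Put
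$$\rho_n=\sqrt{1-n^{-2/d}},\qquad \rho=\lim\rho_n=\sqrt{1-e^{-2/\lambda}}\in[0,1).$$
Thus $\rho=0$ corresponds to $\lambda=\infty$. We have
$$2(1-\rho_n^2)\log n\le d\rho_n^2\le2\log n.\tag{2.1}$$

The *score* of a pair is $s(x,y)=\langle x,y\rangle/\rho_n$, and $s_{ij}=s(x_i,y_j)$. We identify $(x_i,y_j)$ with $(i,j)$. Since $c=2-2\rho_ns$, minimizing cost means maximizing score. Almost surely the optimal coupling $\pi$ is unique, and $\operatorname{spt}\pi=\{(i,\tau(i)):i\in[n]\}$ for a permutation $\tau$.

A *dual optimizer* is a pair $\alpha,\beta\in\mathbb R^n$ whose *slacks* $\alpha_i+\beta_j-s_{ij}$ are non-negative and vanish on $\operatorname{spt}\pi$.

**Shielding and Short-Cuts.** We restate two definitions of [12, Sect. 3] for the coupling $\pi$, in terms of scores. A *neighbourhood* is a set $\mathcal N$ with $\operatorname{spt}\pi\subset\mathcal N\subset X\times Y$.

**Definition 2.1 (Shielding).** A pair $(x',y')$ *shields* $x$ from $y$ if
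$$s(x,y')+s(x',y)>s(x,y)+s(x',y').\tag{2.2}$$
A neighbourhood $\mathcal N$ is *shielding* if for each $(a,b)\notin\mathcal N$ there is $(i,j)\in\operatorname{spt}\pi$ with $(a,j)\in\mathcal N$ that shields $x_a$ from $y_b$.

**Definition 2.2 (Short-Cut).** A *chain of length $m$* from $a$ to $b$ is a sequence $i_0=a,i_1,\dots,i_m,i_{m+1}=\tau^{-1}(b)$. Its *links* are the pairs $(i_l,\tau(i_{l+1}))$ for $0\le l\le m$. Its *score* is
$$\sum_{l=0}^ms_{i_l,\tau(i_{l+1})}-\sum_{l=1}^ms_{i_l,\tau(i_l)}.$$
It is a *short-cut* for $(a,b)$ in $\mathcal N$ if its links lie in $\mathcal N$ and its score is at least $s_{ab}$.

For any dual optimizer,
$$\text{score of the chain}=\alpha_a+\beta_b-\text{total slack of its links}.\tag{2.3}$$
Hence erasing loops from the sequence $(i_l)$ does not decrease the score.

**Definition 2.3 (Irreducible Pair).** A pair $(a,b)\notin\operatorname{spt}\pi$ is *$k$-irreducible* if it has no short-cut of length at most $k$ in $(X\times Y)\setminus\{(a,b)\}$.

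Inequality (2.2) fails when $x'=x$ or $y'=y$. So a shield from the support is a short-cut of length one that avoids $(a,b)$, and *every shielding neighbourhood contains all $1$-irreducible pairs*.

## 3 The Shielding Exponent

### 3.1 Intuition from Independent Scores

This subsection is heuristic and is not used in the proofs. For $\lambda=\infty$ the scores resemble independent variables with $\mathbb P(s\ge t)\approx n^{-t^2}$, and one expects matched pairs to have score about $1$.

A given support pair then shields a pair of score $r$ if two other scores sum to more than $1+r$. This has probability about $n^{-(1+r)^2/2}$. There are $n$ support pairs, so a shield should exist precisely when $r<\sqrt2-1$. That leaves $n^{2-(\sqrt2-1)^2}=n^{2\sqrt2-1}$ pairs unshielded.

Two points need care. For $\lambda<\infty$ the dependence between the scores changes the exponent. Moreover, matched pairs of low score make better shields, so a small fraction of them could invalidate the count. We treat the first point here and the second in Section 4.

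### 3.2 Large Deviations of Scores

Let $g$ be a symmetric $k\times k$ matrix with zero diagonal. Define
$$I(g)=\frac{\log\det(\mathrm{Id}+\rho g)}{\log(1-\rho^2)}\quad\text{if }\rho>0,\qquad I(g)=\sum_{i<j}g_{ij}^2\quad\text{if }\rho=0,$$
with $I(g)=\infty$ when $\mathrm{Id}+\rho g$ is not positive definite. The function $I$ has compact sublevel sets. It is continuous and strictly convex on the open convex set where it is finite.

For $k=2$ we write $I(t)$ with $t=g_{12}$. This is an increasing bijection $[0,1/\rho)\to[0,\infty)$ with $I(1)=1$ and $I(t)\ge t^2$ for $t\ge1$.

**Lemma 3.1 (Large Deviations).** Fix $k$. Let $g^{(n)}$ be the matrix of pairwise scores of $k$ independent points with law $\sigma$. For closed $F$ and open $O$,
$$\limsup\frac{\log\mathbb P(g^{(n)}\in F)}{\log n}\le-\inf_FI,\qquad\liminf\frac{\log\mathbb P(g^{(n)}\in O)}{\log n}\ge-\inf_OI.$$

The proof is in Appendix A. In particular, the cap $\operatorname{Cap}(y,t)=\{x:s(x,y)\ge t\}$ of *level* $t\in[0,1/\rho)$ has measure $n^{-I(t)+o(1)}$.

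**Lemma 3.2 (Paths and Cycles).** Let $k\ge3$ and $I(g)<\infty$.

(a) We have $I(g)\ge\sum_{i<k}I(g_{i,i+1})$. Equality implies $g_{1k}=\rho^{k-2}\prod_{i<k}g_{i,i+1}$.

(b) If the entries $g_{12},\dots,g_{k-1,k},g_{k1}$ have mean at least $1$, then $I(g)>k-1$.

*Proof.* Part (a) is clear for $\rho=0$. Otherwise $\mathrm{Id}+\rho g$ is the Gram matrix of unit vectors $z_i$, and its determinant equals
$$\prod_{i<k}\operatorname{dist}\big(z_{i+1},\operatorname{span}(z_1,\dots,z_i)\big)^2\le\prod_{i<k}\big(1-\langle z_i,z_{i+1}\rangle^2\big).$$
In case of equality, the projection of each $z_{i+1}$ to the span is $\langle z_i,z_{i+1}\rangle z_i$. Then $\langle z_1,z_{i+1}\rangle=\langle z_1,z_i\rangle\langle z_i,z_{i+1}\rangle$, which gives (a).

For (b), average $g$ over cyclic shifts of the indices. This does not increase $I$, and it makes the $k$ entries equal to some $t\ge1$ with $\rho t<1$. Since $t\ne(\rho t)^{k-2}t$, the inequality in (a) is strict. ∎

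### 3.3 The Critical Score

We first record a monotonicity property of shielding. Let $x,w$ be orthonormal, let $x',y'$ be unit vectors, and put $y=tx+\sqrt{1-t^2}\,w$. Condition (2.2) is equivalent to $\Phi(t)>0$, where
$$\Phi(t)=\langle x-x',y'\rangle-t\,(1-\langle x,x'\rangle)+\sqrt{1-t^2}\,\langle x',w\rangle.$$
By inspection,
$$\langle x',w\rangle\ge0\ \text{ and }\ |t|\le t_0\quad\Longrightarrow\quad\Phi(t)\ge\Phi(t_0).\tag{3.1}$$
The inequality is strict if $t<t_0$ and $x'\ne x$.

Now index $4\times4$ matrices by the labels $x,y,x',y'$. For $r,p\ge0$ let
$$K(r,p)=\min\{I(g):\ g_{xy}=r,\ g_{x'y'}=p,\ g_{xy'}+g_{x'y}\ge r+p\}.$$
For $r\in[0,1]$ put $J(r)=K(r,1)-I(r)$.

**Proposition 3.3.**

(a) If $K(r,p)<\infty$, the minimizer satisfies $g_{xy'}=g_{x'y}=(r+p)/2$ and $g_{xx'}=g_{yy'}$.

(b) $K$ is non-decreasing in each argument.

(c) $J$ is continuous and strictly increasing on $[0,1]$, with $J(0)<2<J(1)$.

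*Proof.* By strict convexity the minimizer is unique. It is therefore invariant under the simultaneous exchange $x\leftrightarrow y$, $x'\leftrightarrow y'$. Suppose the inequality constraint were strict. Then $g$ would also be the minimizer without that constraint, which is block diagonal by Fischer's determinant inequality. This gives $0>r+p$, a contradiction. So (a) holds.

For $\rho=0$ we obtain $K(r,p)=r^2+p^2+(r+p)^2/2$ and $J(r)=1+(1+r)^2/2$. Parts (b) and (c) follow.

Let $\rho>0$, $K(r,p)<\infty$ and $0\le r'<r$. For the minimizer $g$, realize $\mathrm{Id}+\rho g$ by unit vectors and write $y=tx+\sqrt{1-t^2}\,w$ with $t=\rho r$. Then
$$\det\operatorname{Gram}(x,y,x',y')=(1-t^2)\det\operatorname{Gram}(x,w,x',y').$$
So $I(g)-I(g_{xy})$ does not change if we alter $t$ or the sign of $w$. Choose the sign with $\langle x',w\rangle\ge0$, which does not decrease $\Phi$, and replace $t$ by $\rho r'$. By (3.1) the new matrix is feasible for $K(r',p)$ with strict inequality. By (a) it is not the minimizer. Hence
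$$K(r',p)-I(r')<K(r,p)-I(r).$$
Since $K$ is symmetric, this proves (b). It also shows that $J$ is strictly increasing where it is finite.

Using (a) and the vectors $(x\pm y)/\sqrt2$, $(x'\pm y')/\sqrt2$, we find $K(r,1)=\log M(\rho r)/\log(1-\rho^2)$. Here
$$M(t)=\max_u\Big[(1+t)(1+\rho)-\big(u+\tfrac{t+\rho}2\big)^2\Big]\Big[(1-t)(1-\rho)-\big(u-\tfrac{t+\rho}2\big)^2\Big],\tag{3.2}$$
and $u$ ranges over the values that make both factors positive.

The choice $u=\rho$ shows $K(1,1)<\infty$. The choice $u=\rho^2/2$ gives $M(0)\ge(1-\rho^2)(1-\rho^2/2)>(1-\rho^2)^2$, so $J(0)<2$. The function $K(\cdot,1)$ is convex, lower semi-continuous and finite at $0$ and $1$. It is therefore finite and continuous on $[0,1]$. Finally, Lemma 3.2(b) for the cycle $x,y',x',y$ gives $K(1,1)>3$, that is, $J(1)>2$. ∎

**Definition 3.4 (Shielding Exponent).** Let $r_*\in(0,1)$ be the solution of $J(r_*)=2$, and set $\gamma=2-I(r_*)\in(1,2)$.

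Explicitly, for $\lambda=\infty$ we have $r_*=\sqrt2-1$ and $\gamma=2\sqrt2-1$. For $\lambda<\infty$,
$$\gamma=2-\frac{\log(1-t_*^2)}{\log(1-\rho^2)},\quad\text{where }t_*\in(0,\rho)\text{ solves }M(t)=(1-t^2)(1-\rho^2)^2.$$

**Remark 3.5 (Values of $\gamma$).** Numerical evaluation gives $\gamma\approx1.48$ for $d\sim\log_2n$ and $\gamma\approx1.63$ for $d\sim2\log_2n$. As $\lambda\to0$ we have $\gamma\to1$. Indeed, let $h=1-\rho\to0$ and take $t=1-4h$, $u=(t+\rho)/2$ in (3.2). Then $M(t)\ge(40-o(1))h^3$, whereas $(1-t^2)(1-\rho^2)^2\le32h^3$. So $t_*>1-4h$ and $1-t_*^2\le8h$.

## 4 A Uniform Bound on the Dual Variables

We show that $\alpha_i+\beta_j\ge1-o(1)$ for all $i,j$. After one source is removed, the remaining data partition the sphere into cells, according to the target that a new source would receive. All these cells are small (Sect. 4.1). This forces many targets to have a dual variable close to the minimal one (Sect. 4.2). The same holds for the sources, and one pair of high score between the two large sets gives the bound (Sect. 4.3).

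### 4.1 Removing One Point

For weights $W\in\mathbb R^n$ consider the Laguerre cells (cf. [2])
$$L_j(W)=\{x\in\mathbb S:\ s(x,y_j)+W_j\ge s(x,y_l)+W_l\text{ for all }l\}.$$
Call $W$ *balanced* if $\sigma(L_j(W))\le(\log n)^2/n$ for all $j$.

Let $W^i_j$ be the maximal total score of a bijection $X\setminus\{x_i\}\to Y\setminus\{y_j\}$. Then $x\in L_j(W^i)$ exactly when an optimal matching of $(X\setminus\{x_i\})\cup\{x\}$ to $Y$ sends $x$ to $y_j$.

**Lemma 4.1.** W.h.p. all of $W^1,\dots,W^n$ are balanced.

*Proof.* Condition on $Y$ and fix $i,j$. Let $P$ consist of $n-1+k$ independent uniform points. Call a $k$-subset $Q\subset P$ *good* if, for every $x\in Q$, an optimal matching of $(P\setminus Q)\cup\{x\}$ to $Y$ sends $x$ to $y_j$. Each fixed $k$-subset is good with probability $\mathbb E\,\sigma(L_j(W^i))^k$.

Suppose $Q$ is good. Let $\varphi:P\to Y$ send $Q$ to $y_j$ and match $P\setminus Q$ optimally to $Y\setminus\{y_j\}$. We claim that $\varphi$ has maximal score among all maps with the same fibre sizes.

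Let $\varphi'$ be another such map. The arcs $\varphi(x)\to\varphi'(x)$ form a digraph on $Y$ with equal in- and out-degrees, so they split into simple cycles. Each cycle has at most one arc leaving $y_j$. It therefore moves only points of $(P\setminus Q)\cup\{x\}$ for a single $x\in Q$. On this set $\varphi$ is an optimal matching, so the cycle does not increase the score. This proves the claim.

Almost surely distinct maps have distinct scores. Hence at most one subset is good, and
$$\mathbb E\,\sigma(L_j(W^i))^k\le\binom{n-1+k}{k}^{-1}\le\frac{k^k}{n^k}.$$
Take $k=\lceil\log n\rceil$. By Markov's inequality the cell has measure above $(\log n)^2/n$ with probability at most $(k/\log^2n)^k=o(n^{-2})$. Sum over $i$ and $j$. ∎

### 4.2 Balanced Weights

For a closed set $U\subset\mathbb S$, let $U^h$ be the set of points within geodesic distance $h\rho_n$ of $U$. Note that $\operatorname{Cap}(y,t)^h\subset\operatorname{Cap}(y,t-h)$. The following deterministic facts are proved in Appendix A.

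**Lemma 4.2 (Expansion on the Sphere).** Let $\varepsilon\in(0,1)$ and $h>0$. There are $\kappa=\kappa(\varepsilon,h)>0$ and $\theta=\theta(\varepsilon)>0$ such that the following hold for large $n$ and all closed $U\subset\mathbb S$.

(a) If $n^{-2}\le\sigma(U)\le n^{-\varepsilon}$, then $\sigma(U^h)\ge n^\kappa\sigma(U)$.

(b) If $n^{-2}\le\sigma(U)\le n^{-\varepsilon}$, then the set
$$V(U)=\{y:\ \sigma(U\cap\operatorname{Cap}(y,1-\theta))\ge n^{-1-\theta}\}$$
has measure at most $n^{-\theta}\sigma(U)$.

(c) If $\sigma(U)\ge n^{-2\varepsilon}$, then $\sigma(U^{C\sqrt\varepsilon})\ge1-n^{-3\varepsilon}$, where $C=4/\sqrt{1-\rho^2}$.

Let $t_n$ be the level of a cap of measure $1/n$. By Lemma 3.1, $t_n\to1$.

**Lemma 4.3 (Overlap of Caps).** W.h.p., for every $A\subset[n]$, the set $U_0(A)=\bigcup_{j\in A}\operatorname{Cap}(y_j,t_n)$ has measure at least $|A|/(2n\log n)$.

*Proof.* A fixed point lies in more than $\log n$ of the $n$ caps with probability at most $1/\lceil\log n\rceil!\le n^{-4}$. So w.h.p. the set of such points has measure at most $n^{-3}$. Integrating the sum of the indicators of the caps with $j\in A$ gives $|A|/n\le\sigma(U_0(A))\log n+n^{-2}$. ∎

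**Proposition 4.4.** Let $\varepsilon\in(0,1)$. W.h.p. every balanced $W$ has at least $n^{1-\varepsilon}$ entries with $W_j\ge\max W-\varepsilon$.

*Proof.* *Constants.* Take $\theta$ from Lemma 4.2 for $\varepsilon/2$. Part (b) remains true when $\theta$ is decreased, so we may assume $\theta\le\varepsilon$ and $\rho(1+\theta)<1$. Let $\ell=\lceil1/\theta\rceil$ and $h=\theta/(2\ell)$. Choose $\eta\in(0,h]$ with
$$I(1-\eta)>1-\theta/2,\qquad I(1-\eta)+I(1+h)>2.$$
Define
$$U(A)=\bigcup_{j\in A}\operatorname{Cap}(y_j,1-\eta),\qquad Z_j=\operatorname{Cap}(y_j,1-\eta)\cap\bigcup_{l\ne j}\operatorname{Cap}(y_l,1+h),$$
and $B(A)=\{l\notin A:y_l\in V(U(A))\}$.

*Two properties of $Y$.* W.h.p.,
$$\sigma(Z_j)\le1/n\quad\text{for all }j,\tag{4.1}$$
$$|B(A)|\le|A|\log n\quad\text{whenever }1\le|A|\le n^{1-\varepsilon}.\tag{4.2}$$

For (4.1), condition on $y_j$. The variables $\xi_l=\sigma(\operatorname{Cap}(y_j,1-\eta)\cap\operatorname{Cap}(y_l,1+h))$, $l\ne j$, are independent. The mean of each is the product of the two cap measures. By the choice of $\eta$ there is $\delta>0$ such that every $\xi_l$, and also $\sum_l\mathbb E\xi_l$, is at most $n^{-1-\delta}$. Hence $\mathbb E\exp(n^{1+\delta}\sum_l\xi_l)\le e^{e-1}$. So $\sum_l\xi_l>1/n$ has probability $O(\exp(-n^\delta))$.

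For (4.2), fix $A$ and condition on $(y_j)_{j\in A}$. We have
$$1/n\le\sigma(U(A))\le|A|n^{-1+\theta/2}\le n^{-\varepsilon/2}.$$
By Lemma 4.2(b), $|B(A)|$ is binomial with mean at most $|A|n^{-\theta/2}$. It exceeds $|A|\log n$ with probability at most $n^{-(\theta/2)|A|\log n}$. There are at most $n^a$ sets of size $a$, so a union bound gives (4.2).

*Growth of level sets.* Assume (4.1), (4.2) and the conclusion of Lemma 4.3. Let $W$ be balanced, normalized so that $\max W=0$, and put $A_t=\{j:W_j\ge-t\}$. We claim that
$$0\le t\le\theta-\eta\ \text{ and }\ |A_t|\le n^{1-\varepsilon}\quad\Longrightarrow\quad|A_{t+2h}|\ge n^\theta|A_t|.\tag{4.3}$$

Write $A=A_t$, which is non-empty. Since $U(A)\supset U_0(A)^{\eta/2}$, Lemmas 4.2(a) and 4.3 give $\sigma(U(A))\ge n^\kappa|A|/(2n\log n)$ with $\kappa=\kappa(\varepsilon,\eta/2)$. Remove from $U(A)$ the sets $Z_j$ with $j\in A$ and the cells $L_l(W)$ with $l\in A\cup B(A)$. The removed measure is $O(|A|(\log n)^3/n)$. So the remainder $R$ has measure at least $|A|/n$.

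Let $x\in R$. Then $x\in\operatorname{Cap}(y_j,1-\eta)$ for some $j\in A$, and $x\in L_l(W)$ for some $l\notin A\cup B(A)$. Therefore
$$s(x,y_l)+W_l\ge s(x,y_j)+W_j\ge1-\eta-t.$$
Since $W_l\le0$, we get $s(x,y_l)\ge1-\theta$. Since $x\notin Z_j$, we have $s(x,y_l)<1+h$ and thus $l\in A_{t+2h}$.

So $R$ is covered by the sets $U(A)\cap\operatorname{Cap}(y_l,1-\theta)$ with $l\in A_{t+2h}\setminus(A\cup B(A))$. By the definition of $B(A)$, each has measure less than $n^{-1-\theta}$. This proves (4.3).

If $|A_\theta|\le n^{1-\varepsilon}$, then (4.3) applies for $t=0,2h,\dots,2h(\ell-1)$. It yields $|A_\theta|\ge n^{\theta\ell}\ge n$, a contradiction. Since $\theta\le\varepsilon$, the proposition follows. ∎

### 4.3 The Bound

**Theorem 4.5 (Dual Variables).** Let $\varepsilon>0$. In the model of Section 2, w.h.p. every dual optimizer satisfies
$$\alpha_i+\beta_j\ge1-\varepsilon\qquad\text{for all }i,j\in[n].$$
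In particular, every pair in $\operatorname{spt}\pi$ has score at least $1-\varepsilon$.

*Proof.* We may take $\varepsilon<1$. It suffices to prove the bound with $2\varepsilon+(C+1)\sqrt\varepsilon$ in place of $\varepsilon$. Let $m=\lceil n^{1-\varepsilon}\rceil$.

First, w.h.p. any two sets $A,B\subset[n]$ of size $m$ contain $a\in A$, $b\in B$ with
$$s_{ab}\ge1-(C+1)\sqrt\varepsilon.\tag{4.4}$$
To see this, condition on a sample $X$ that satisfies the analogue of Lemma 4.3. The set $U=\bigcup_{a\in A}\operatorname{Cap}(x_a,t_n)$ has measure at least $n^{-2\varepsilon}$. If (4.4) fails on all of $A\times B$, every $y_b$ with $b\in B$ lies outside $U^{C\sqrt\varepsilon}$. By Lemma 4.2(c), the probability that this happens for some $A,B$ is at most $\binom nm^2n^{-3\varepsilon m}\le(e^2n^{-\varepsilon})^m$.

Now assume the conclusions of Lemma 4.1 and Proposition 4.4, and their analogues with $X$ and $Y$ exchanged. Let $(\alpha,\beta)$ be a dual optimizer and $T$ the optimal total score. Choose $i$ with $\beta_{\tau(i)}=\min\beta$. Weak duality gives $W^i_l\le T-\alpha_i-\beta_l$, with equality for $l=\tau(i)$. Thus
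$$\beta_l-\min\beta\le W^i_{\tau(i)}-W^i_l\le\max W^i-W^i_l.$$
So at least $m$ indices $b$ satisfy $\beta_b\le\min\beta+\varepsilon$. Likewise at least $m$ indices $a$ satisfy $\alpha_a\le\min\alpha+\varepsilon$. Choose such $a,b$ with (4.4). Then
$$\min\alpha+\min\beta\ge\alpha_a+\beta_b-2\varepsilon\ge s_{ab}-2\varepsilon\ge1-(C+1)\sqrt\varepsilon-2\varepsilon.\qquad∎$$

## 5 The Size of Shielding Neighbourhoods

### 5.1 Counting Irreducible Pairs

Consider matrices indexed by the $2m+2$ labels $u_0,\dots,u_m,v_1,\dots,v_{m+1}$. Let $F_m(r,\varepsilon)$ be the closed set of those $g$ that satisfy
$$g_{u_0v_{m+1}}\ge r,\qquad g_{u_lv_l}\ge1-\varepsilon\quad(1\le l\le m),\qquad\sum_{l=0}^mg_{u_lv_{l+1}}\ge g_{u_0v_{m+1}}+\sum_{l=1}^mg_{u_lv_l}.$$
Let $K_m(r)$ be the infimum of $I$ on $F_m(r,0)$. By Proposition 3.3(b), $K_1(r)=K(r,1)$ for $r\ge0$.

**Proposition 5.1 (Lower Bound).** Fix $k\ge1$ and $r\in(0,1)$ such that $K_m(r)>2m+I(r)$ for $m=1,\dots,k$. Then w.h.p. there are at least $n^{2-I(r)-o(1)}$ pairs that are $k$-irreducible.

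*Proof.* The events $\{s_{ab}\ge r\}$ are pairwise independent by rotation invariance. By Chebyshev's inequality, w.h.p. $n^{2-I(r)+o(1)}$ of them occur. Since $I(r)<1$, the $n$ support pairs are a negligible part of these pairs.

Since $I$ has compact sublevel sets, there are $\varepsilon,\delta>0$ such that $I\ge2m+I(r)+2\delta$ on $F_m(r,\varepsilon)$ for all $m\le k$. Count the tuples of $m+1$ distinct sources and $m+1$ distinct targets whose score matrix lies in $F_m(r,\varepsilon)$, for $m=1,\dots,k$. By Lemma 3.1 and Markov's inequality, w.h.p. there are at most $n^{2-I(r)-\delta}$ of them. This count does not involve $\tau$.

Let $(a,b)\notin\operatorname{spt}\pi$ have score at least $r$, and suppose it is not $k$-irreducible. After erasing loops, it has a short-cut of length $m\le k$ with distinct $i_0,\dots,i_{m+1}$. Here $m\ge1$, because $(a,b)$ is not a link. Put $u_l=x_{i_l}$ and $v_l=y_{\tau(i_l)}$. On the event of Theorem 4.5 this is one of the counted tuples, and it determines $(a,b)$. So these pairs are also a negligible part. ∎

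### 5.2 A Matching Construction

For the upper bound we must find shields that belong to $\operatorname{spt}\pi$. We use pairs of unusually high score that have no competitor. Theorem 4.5 forces such pairs into the support.

**Proposition 5.2 (Upper Bound).** Fix $r\in(0,r_*)$. W.h.p. the set $\mathcal N_r=\{(a,b):|s_{ab}|\ge r\}$ is a shielding neighbourhood.

*Proof.* *Step 1: a set of potential shields.* For $\eta>0$ let $O_\eta$ be the open set of $4\times4$ matrices with
$$g_{xy}>r,\qquad g_{x'y'}>1+4\eta,\qquad g_{xy'}>r,\qquad g_{xy'}+g_{x'y}>g_{xy}+g_{x'y'}.$$
Take the minimizer for $K(r,1)$, which has $g_{xy'}=g_{x'y}=(1+r)/2>r$. Add $\eta$ to $g_{xy}$, add $5\eta$ to $g_{x'y'}$, and add $4\eta$ to both $g_{xy'}$ and $g_{x'y}$. The result lies in $O_\eta$. Since $J(r)<2$, we can fix $\eta\in(0,1-r)$ so small that $\inf_{O_\eta}I<2+I(r)$.

For orthonormal $x,w$, let $E(x,w)$ be the set of $(x',y')\in\mathbb S\times\mathbb S$ with
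$$s(x',y')>1+4\eta,\qquad s(x,y')>r,\qquad\langle x',w\rangle\ge0,\qquad\Phi(\rho_nr)>0.$$
Its measure $p$ does not depend on $(x,w)$.

Suppose the score matrix of $(x,y,x',y')$ lies in $O_\eta$, and write $y=tx+\sqrt{1-t^2}\,w$. By (3.1), either $(x',y')$ or its mirror image in the hyperplane $w^\perp$ lies in $E(x,w)$. So $O_\eta$ has probability at most $2p\,\mathbb P(s(x,y)>r)$. By Lemma 3.1 there is $\delta\in(0,\eta/2]$ with
$$n^{-2+2\delta}\le p\le q:=\sigma(\operatorname{Cap}(x,1+\eta))\le n^{-1-2\eta}.\tag{5.1}$$

*Step 2: isolated pairs are matched.* Let $H$ be the bipartite graph of all pairs with $s_{ij}\ge1+\eta$. By rotation invariance, the edges of any fixed tree occur independently. For $k=\lceil1/\eta\rceil+1$, the expected number of $k$-vertex trees in $H$ is thus $O(n^kq^{k-1})=o(1)$.

So w.h.p. all components of $H$ have fewer than $k$ vertices and the conclusion of Theorem 4.5 holds with $\varepsilon=\eta$. Call this event $\Omega$. On $\Omega$ we have $\operatorname{spt}\pi\subset\mathcal N_r$.

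On $\Omega$, let $(i,j)$ be an edge with $s_{ij}>1+4\eta$ that forms a component of $H$ by itself. We claim that $\tau(i)=j$. Otherwise put $j'=\tau(i)$ and $i'=\tau^{-1}(j)$. Neither $(i,j')$ nor $(i',j)$ is in $H$, so
$$\alpha_i+\beta_j=s_{ij'}+s_{i'j}-(\alpha_{i'}+\beta_{j'})<2(1+\eta)-(1-\eta)<s_{ij}.$$
This contradicts dual feasibility.

*Step 3: every omitted pair has a shield.* Fix $(a,b)$ and condition on $x_a,y_b$ with $|s_{ab}|<r$. Write $y_b=tx_a+\sqrt{1-t^2}\,w$ and $E=E(x_a,w)$. Let
$$h=\lceil3/\delta\rceil,\qquad\ell=h+(h+2)k,\qquad m=\lceil(n^\delta/p)^{1/2}\rceil.$$
By (5.1), $m=o(n)$ and $n^\delta\le m^2p\le2n^\delta$. Fix $\ell$ disjoint blocks, each with $m$ sources other than $x_a$ and $m$ targets other than $y_b$. An *$E$-edge* is a pair $(x_i,y_j)\in E$ inside one block. It is an edge of $H$.

Two pairs with one common vertex both lie in $E$ with probability at most $pq$. So the number of $E$-edges in a block has mean $m^2p$ and variance at most $m^2p(1+2mq)\le2m^2p$. A block therefore has no $E$-edge with probability at most $2n^{-\delta}$. The blocks are independent. Hence, except with probability $O(n^{-3})$, fewer than $h$ blocks have no $E$-edge.

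A *fork* is an $E$-edge together with a third vertex, other than $x_a$ and $y_b$, that is adjacent in $H$ to one of its ends. The expected number of forks is at most $\ell m^2p\cdot2nq\le n^{-\delta}$. Forks on disjoint vertex sets occur independently. So the probability that there are $h$ vertex-disjoint forks is at most $n^{-\delta h}\le n^{-3}$.

Suppose $\Omega$ holds and neither exceptional event occurs. Then there are more than $(h+2)k$ vertex-disjoint $E$-edges, and they meet at least $h+2$ components of $H$. At least $h$ of these components contain neither $x_a$ nor $y_b$. They cannot all contain a fork, so one of them is a single $E$-edge $(i,j)$.

By Step 2, $(i,j)\in\operatorname{spt}\pi$. By the definition of $E$, $(a,j)\in\mathcal N_r$. By (3.1), $\Phi(t)\ge\Phi(\rho_nr)>0$, so $(i,j)$ shields $x_a$ from $y_b$. A union bound over the $n^2$ pairs $(a,b)$ completes the proof. ∎

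**Theorem 5.3 (Exact Exponent).** Consider the model of Section 2, and let $\gamma$ be as in Definition 3.4. For every $\varepsilon>0$, w.h.p.
$$n^{\gamma-\varepsilon}\le\min\{|\mathcal N|:\ \mathcal N\text{ is shielding for the optimal coupling}\}\le n^{\gamma+\varepsilon}.$$
In particular, if $d/\log n\to\infty$, the minimum is $n^{2\sqrt2-1+o(1)}$.

*Proof.* For $r\in(r_*,1)$ we have $K_1(r)=J(r)+I(r)>2+I(r)$. By Proposition 5.1, w.h.p. every shielding neighbourhood has at least $n^{2-I(r)-o(1)}$ elements. For $r\in(0,r_*)$, w.h.p. the set $\mathcal N_r$ is shielding and, by Markov's inequality, has at most $n^{2-I(r)+o(1)}$ elements. In both cases take $r$ close to $r_*$. ∎

**Corollary 5.4 (Size of the Sub-Problems).** In the same model, w.h.p. every run of `solveSparse` [12, Sect. 4.1] solves a restricted problem with at least $n^{\gamma-\varepsilon}$ variables. This holds for every feasible initial neighbourhood and every valid map `shield`.

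*Proof.* The algorithm stops when solving on `shield`$(\pi')$ fails to improve the current coupling $\pi'$. By the convergence proof in [12, Sect. 4.1], $\pi'$ is then optimal, so $\pi'=\pi$. The last restricted problem is therefore posed on a shielding neighbourhood of $\pi$. ∎

### 5.3 Longer Short-Cuts

One could try to avoid Theorem 5.3 by testing several support pairs at once. No bounded number is enough.

**Theorem 5.5 (Bounded Length).** Consider the model of Section 2 and fix $k\ge1$. There is $\delta=\delta(k,\lambda)>0$ such that w.h.p. the following holds. Every neighbourhood $\mathcal N$ in which each omitted pair has a short-cut of length at most $k$ satisfies $|\mathcal N|\ge n^{1+\delta}$. If $\lambda=\infty$, it satisfies
$$|\mathcal N|\ge n^{2-(\sqrt{k(k+1)}-k)^2-o(1)}\ge n^{7/4}.$$

*Proof.* Such a neighbourhood contains all $k$-irreducible pairs, so it suffices to verify the hypothesis of Proposition 5.1.

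On $F_m(1,0)$, the entries along the cycle $u_0,v_1,u_1,\dots,u_m,v_{m+1}$ have mean at least $1$. Lemma 3.2(b) gives $I>2m+1$ on this set. By compactness of the sublevel sets, there is $r<1$ with $K_m(r)>2m+1>2m+I(r)$ for all $m\le k$. Since $2-I(r)>1$, the first claim follows.

For $\rho=0$, the Cauchy–Schwarz inequality gives
$$K_m(r)\ge r^2+m+\frac{(r+m)^2}{m+1}.$$
This exceeds $2m+r^2$ as soon as $r>\sqrt{m(m+1)}-m$. The last expression increases with $m$ and is smaller than $1/2$. This gives the second claim. ∎

Without a bound on the length, an almost linear neighbourhood suffices.

**Theorem 5.6 (Unrestricted Length).** Consider the model of Section 2. For every $\varepsilon>0$ there is $\eta>0$ such that w.h.p. the set $\mathcal N=\{(i,j):s_{ij}\ge1-\eta\}$ contains $\operatorname{spt}\pi$, has at most $n^{1+\varepsilon}$ elements, and provides a short-cut for every omitted pair.

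*Proof.* Choose $\eta\in(0,1)$ with $I(1-\eta)>1-\varepsilon$. The size bound follows from Markov's inequality. Assume the conclusion of Theorem 4.5 for $\eta$, so that $\operatorname{spt}\pi\subset\mathcal N$.

Let $(a,b)\notin\mathcal N$ and let $(\alpha,\beta)$ be a dual optimizer. Give each arc $i\to i'$ on $[n]$ a length equal to the slack of $(i,\tau(i'))$. Let $D_i$ be the shortest-path distance from $a$ to $i$, and put
$$\alpha'_i=\alpha_i+D_i,\qquad\beta'_{\tau(i)}=\beta_{\tau(i)}-D_i.$$
By the triangle inequality, $(\alpha',\beta')$ is again a dual optimizer. A shortest path from $a$ to $\tau^{-1}(b)$ is a chain whose links have zero slack for $(\alpha',\beta')$.

Each link $(i,j)$ therefore has $s_{ij}=\alpha'_i+\beta'_j\ge1-\eta$ and lies in $\mathcal N$. By (2.3), the score of the chain is $\alpha'_a+\beta'_b\ge1-\eta>s_{ab}$. ∎

## 6 Discussion and Conclusion

**Variants of Shielding.** A symmetric relaxation of Definition 2.1 is discussed in [12, Sect. 7]. Our lower bound counts pairs that are shielded by no support pair at all. It therefore holds for any variant that requires a shield from the support for each omitted pair.

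The proof uses only that shields have score at least $1-\varepsilon$. By Theorem 4.5 this is true of every pair with zero slack for some dual optimizer. Admitting all such pairs as shields does not lower the exponent.

**Scope.** The results concern uniform points on the sphere with equal masses. They say nothing about $d=o(\log n)$, and in particular do not conflict with the good performance of shielding on images. The upper bounds are proved for the optimal coupling, not for intermediate iterates. They bound the size of a neighbourhood and not the time needed to find it. For $k\ge2$ we have not shown that the exponents in Theorem 5.5 are attained.

**Conclusion.** For random points on the sphere, the linear size of shielding neighbourhoods is lost once the dimension is proportional to $\log n$. The best possible exponent is $\gamma(\lambda)$, and a threshold on the inner products attains it. Almost linear certificates still exist within the short-cut framework, but they must contain short-cuts of unbounded length.

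## A Additional Proofs

We use three classical results.

1. *Gram matrices* [10, Sect. 5.1]. For $k\le d$, the off-diagonal entries of the Gram matrix $G$ of $k$ independent uniform points on $\mathbb S$ have density $c_{d,k}(\det G)^{(d-k-1)/2}$ on the set where $G$ is positive definite. Here $c_{d,k}=\Gamma(d/2)^k/\Gamma_k(d/2)$, where $\Gamma_k$ is the multivariate gamma function. For fixed $k$, $c_{d,k}$ is of order $d^{k(k-1)/4}$.

2. *Isoperimetry* [9, Chap. 2]. Among closed subsets of $\mathbb S$ of given measure, caps have the smallest geodesic $h$-neighbourhood. A set at distance at least $h$ from a set of measure at least $1/2$ has measure at most $e^{-(d-2)h^2/2}$.

3. *Rearrangement* [3]. Let $x,y$ be independent with law $\sigma$. The probability that $x\in U$, $y\in V$ and $\langle x,y\rangle\ge t$ does not decrease when $U$ and $V$ are replaced by concentric caps of the same measures.

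**Proof of Lemma 3.1.** Define $I_n$ like $I$, with $\rho_n$ in place of $\rho$. Then $\det(\mathrm{Id}+\rho_ng)^{d/2}=n^{-I_n(g)}$ wherever $I_n$ is finite. By result 1 and (2.1), the density of $g^{(n)}$ is
$$c_{d,k}\,\rho_n^{k(k-1)/2}\,n^{-(1-(k+1)/d)I_n(g)}=n^{o(1)}\,n^{-(1-o(1))I_n(g)}.$$

On bounded sets, $e^{-I_n}\to e^{-I}$ uniformly. For $\rho>0$ this follows from continuity of the determinant. For $\rho=0$ it follows from
$$\log\det(\mathrm{Id}+\rho_ng)=-\rho_n^2\sum_{i<j}g_{ij}^2+O(\rho_n^3).$$

Integration over a small ball gives the lower bound. Integration over the part of $F$ where $\max|g_{ij}|\le T$ gives the upper bound for that part. By result 2 and (2.1), the event $\max|g^{(n)}_{ij}|>T$ has probability at most $n^{-(1-\rho^2)T^2+o(1)}$. Let $T\to\infty$. ∎

**Proof of Lemma 4.2.** By Lemma 3.1, the levels of caps of measure $n^{-a+o(1)}$, with $a>0$, converge to the number $t\in(0,1/\rho)$ with $I(t)=a$.

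(a) Suppose no $\kappa$ works. Along a subsequence there are then sets $U$ with $\sigma(U)=n^{-a+o(1)}$ for some $a\in[\varepsilon,2]$, and $\sigma(U^h)\le n^{-a+o(1)}$. By result 2 we may take them to be caps, with levels tending to $t=I^{-1}(a)$.

Since the sine increases on $[0,\pi/2]$, the set $U^h$ contains a cap of level $t'+o(1)$, where
$$t'=\max\{0,\ t-h\sqrt{1-\rho^2t^2}\}<t.$$
Hence $\sigma(U^h)\ge n^{-I(t')-o(1)}$ with $I(t')<a$, a contradiction.

(b) Suppose no $\theta$ works. Along a subsequence there are then $\theta_n\to0$ and sets $U$ with $\sigma(U)=n^{-a+o(1)}$ for some $a\in[\varepsilon,2]$, together with sets $V\subset V(U)$ of measure $n^{-\theta_n}\sigma(U)$. By the definition of $V(U)$,
$$\mathbb P\big(x\in U,\ y\in V,\ s(x,y)\ge1-\theta_n\big)\ge n^{-a-1-o(1)}.$$
By result 3 the same bound holds for two caps with a common centre $z$, whose levels tend to $t=I^{-1}(a)>0$. By rotation invariance we may take $z$ to be a third independent uniform point.

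Lemma 3.1 and compactness of the sublevel sets now give a matrix $g$ with
$$g_{xy}\ge1,\qquad g_{yz}\ge t,\qquad g_{xz}\ge t,\qquad I(g)\le1+a.$$
Apply Lemma 3.2(a) to the path $x,y,z$. Equality must hold, with $g_{xy}=1$ and $g_{yz}=t$. Then $g_{xz}=\rho t<t$, a contradiction.

(c) Let $Z$ be the complement of $U^{C\sqrt\varepsilon}$ and let $h=C\sqrt\varepsilon\,\rho_n$. The open geodesic $h/2$-neighbourhoods of $U$ and $Z$ are disjoint, so one of them has measure at most $1/2$. By result 2 and (2.1),
$$\min\{\sigma(U),\sigma(Z)\}\le e^{-(d-2)h^2/8}\le n^{-4\varepsilon+o(1)}.$$
Since $\sigma(U)\ge n^{-2\varepsilon}$, we conclude that $\sigma(Z)\le n^{-3\varepsilon}$. ∎

## References

[1] R. Ahlswede and P. Gács. Spreading of sets in product spaces and hypercontraction of the Markov operator. *Ann. Probab.*, 4:925–939, 1976.

[2] F. Aurenhammer, F. Hoffmann, and B. Aronov. Minkowski-type theorems and least-squares clustering. *Algorithmica*, 20:61–76, 1998.

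[3] A. Baernstein II and B. A. Taylor. Spherical rearrangements, subharmonic functions, and $*$-functions in $n$-space. *Duke Math. J.*, 43:245–268, 1976.

[4] M. C. Campi and S. Garatti. The exact feasibility of randomized solutions of uncertain convex programs. *SIAM J. Optim.*, 19:1211–1230, 2008.

[5] L. Devroye. The expected size of some graphs in computational geometry. *Comput. Math. Appl.*, 15:53–64, 1988.

[6] A. Frieze and G. B. Sorkin. The probabilistic relationship between the assignment and asymmetric traveling salesman problems. *SIAM J. Comput.*, 36:1435–1452, 2007.

[7] S. Gerber and M. Maggioni. Multiscale strategies for computing optimal transport. *J. Mach. Learn. Res.*, 18, 2017.

[8] D. Kunisky and J. Niles-Weed. Strong recovery of geometric planted matchings. In *Symposium on Discrete Algorithms (SODA)*, 2022.

[9] V. D. Milman and G. Schechtman. *Asymptotic Theory of Finite Dimensional Normed Spaces*, volume 1200 of Lecture Notes in Mathematics. Springer, 1986.

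[10] R. J. Muirhead. *Aspects of Multivariate Statistical Theory*. Wiley, 1982.

[11] A. M. Oberman and Y. Ruan. An efficient linear programming method for optimal transportation. arXiv:1509.03668, 2015.

[12] B. Schmitzer. A sparse multi-scale algorithm for dense optimal transport. *J. Math. Imaging Vis.*, 56:238–259, 2016. arXiv:1510.05466.

[13] J. Schrieber, D. Schuhmacher, and C. Gottschlich. DOTmark – a benchmark for discrete optimal transport. arXiv:1610.03368, 2016.

[14] W. Xia, Q. Ding, J. Liang, and X. Zhang. Dual-guided hierarchical edge localization for large-scale optimal transport across dimensions. arXiv:2609.13010, 2026.
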